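\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\one{\mathbf{1}}
\def\rhop{\rho_{\mathsf{Pearson}}}
\def\hr{\hat\rho}
\def\cO{\mathcal{O}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cM{\mathcal{M}}
\allowdisplaybreaks

\begin{document}
\title{On Estimating the Monotone Measure of Correlation:\\ Tail Dependence and Root-$n$ Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The concordant monotone correlation (CMC) $\rho$ of two real random variables is the supremum of the Pearson correlations of non-decreasing functions of them. Etesami and Gohari pointed out that, unlike maximal correlation, CMC does not degenerate on a sample from a continuous distribution. We determine when this sample value estimates $\rho$. For continuous marginals and $0<\rho<1$ there are only two possibilities. If the variables are tail independent, the sample CMC converges at rate $n^{-1/2}$ with an explicit limit law, which is normal when the optimal transformations are unique. No density or smoothness is needed. Otherwise the sample CMC is inconsistent, and we find its limit in law when tail copulas exist at all four corners. Pooling a slowly growing number of extreme ranks restores consistency for every copula. If $\rho>0$ and the lower and upper tail copulas exist, the pooled estimator has error at most $n^{-\alpha+o(1)}$, where $\alpha\in[0,1/2]$ is determined by $\rho$ and the Mellin transforms of the tail copulas. At stochastically increasing copulas this exponent is locally minimax, and every value in $[0,1/2]$ occurs.
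\end{abstract}

\section{Introduction}

The dependence between two real random variables $X$ and $Y$ is most often summarized by their Pearson coefficient $\rhop(X;Y)$, which changes when either variable is put on a nonlinear scale. The Hirschfeld-Gebelein-R\'enyi maximal correlation \cite{Renyi} removes the choice of scale by optimizing over all transformations of $X$ and $Y$. Between the two lies the \emph{concordant monotone correlation} (CMC) of Kimeldorf, May and Sampson \cite{KMS,KS},
$$\rho_r(X;Y):=\sup_{f,g}\ \rhop(f(X);g(Y)),$$
where $f$ and $g$ are non-decreasing and $f(X)$, $g(Y)$ have finite positive variances. Etesami and Gohari \cite{EG} extended CMC to partial orders, and showed that its positive part tensorizes and dominates Kendall's tau.

In this paper $X$ and $Y$ always have continuous distribution functions $\Phi_X$ and $\Phi_Y$. We write $\rho=\rho_r(X;Y)$, $U=\Phi_X(X)$ and $V=\Phi_Y(Y)$. The joint distribution function $C$ of $(U,V)$ is the \emph{copula}. We observe $n$ independent copies of $(X,Y)$, and $\hr_n$ denotes the CMC of their empirical distribution.\footnote{We replace a negative value by zero. This changes $\hr_n$ by at most $1/(n-1)$.} The following observations lead to our problem.

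1. The maximal correlation of the empirical distribution equals $1$ almost surely, whereas $\hr_n$ is a non-trivial function of the ranks. This is one of the reasons given in \cite{EG} for studying CMC. The same statistic is the criterion optimized in ordinal optimal scaling of two variables \cite{YLT}. It has no tuning parameter.

2. It does not follow that $\hr_n$ is close to $\rho$. Let $\Pi$ be the independence copula, and let $M_\delta$ be the copula with density $1/\delta$ on $[0,\delta]^2$ and $1/(1-\delta)$ on $(\delta,1]^2$. Then $M_\delta$ has CMC equal to $1$, and it is within total variation distance $2\delta$ of $\Pi$. Thus CMC is discontinuous.\footnote{In particular the property $\rho_r=1$ does not pass to weak limits, contrary to a remark in \cite[Sec.~1]{EG}.}

3. Even when $\hr_n$ converges, its rate is unclear. It fits about $2n$ parameters to $n$ points, and the fitted functions may put all their variance on a few extreme observations. Their squares are not uniformly integrable, so the usual limit theorems for monotone classes do not apply.

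\vspace{0.2cm}
For finite contingency tables, see \cite{Sethuraman} on the sample maximal correlation and \cite{RG} on order-restricted scores. For continuous data, maximal correlation and its optimal transformations have been estimated by smoothers, splines and kernels \cite{BF,Burman,FBG}, using tuning parameters and compactness or smoothness assumptions. Cao and Bickel \cite{CB} estimate a related coefficient in which one variable is fitted by isotonic regression and the transformation of the other is fixed and bounded, so the difficulty in item~3 does not arise. We know of no earlier criterion for the consistency of $\hr_n$, and of no limit law for it under dependence with continuous marginals.

Call $C$ \emph{tail independent} if
$$\Pr(U\le u,\,V\le u)=o(u)\quad\text{and}\quad \Pr(U>1-u,\,V>1-u)=o(u)\qquad\text{as }u\to0.$$
Our results are the following.

(a) $\hr_n\to\rho$ in probability if and only if $\rho=1$ or $C$ is tail independent (Theorem~\ref{thm:iff}). If $C$ has tail copulas at all four corners, $\hr_n$ converges in law to the maximum of $\rho$ and a functional of a Poisson process (Theorem~\ref{thm:poisson}).

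(b) If $C$ is tail independent and $\rho>0$, then optimal transformations exist and $\sqrt n(\hr_n-\rho)$ converges in law (Theorem~\ref{thm:rootn}). When the optimal transformations are unique, the limit is the same as if they had been known in advance. Together with (a), this gives our main result: \emph{for $0<\rho<1$, the sample CMC is either inconsistent or root-$n$ consistent, and tail independence decides which.}

(c) If the $k$ smallest and the $k$ largest observations of each variable are pooled, with $k\to\infty$ and $k/n\to0$, the estimator is consistent for every copula (Theorem~\ref{thm:universal}). If moreover $k=n^{o(1)}$, $\rho>0$, and the lower and upper tail copulas exist, its error is at most $n^{-\alpha+o(1)}$ for an explicit $\alpha\in[0,1/2]$ (Theorem~\ref{thm:rate}). The estimator does not need to know $\alpha$.

(d) If $C$ in (c) is also stochastically increasing, no estimator achieves a larger exponent on any contamination neighborhood of $C$ (Theorem~\ref{thm:lower}). All exponents in $[0,1/2]$ occur (Example~\ref{ex:clayton}).

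We make no claim about rates when $\rho=0$, or about the cost of computing the estimators.

The main tool is Lemma~\ref{lem:growth}. It shows that the optimality conditions force the optimal transformations, of the population and of the sample alike, to grow slowly in the tails. The idea resembles Agmon's bounds for eigenfunctions separated from the essential spectrum \cite{Agmon}. Our dyadic estimates are of the kind used in \cite{BBJ,Peyre} to bound maximal correlation by correlations of events. The form of the limit in (b) is familiar from stochastic programming \cite{Shapiro}, and the link between tail dependence and simultaneous extremes in a sample is known in extreme value theory \cite{DRS}.

\section{Consistency of the sample CMC}

\subsection{CMC with restricted jumps}

Since $\rho$ and the ranks are unchanged when $(X,Y)$ is replaced by $(U,V)$, we take the sample to be $(U_1,V_1),\dots,(U_n,V_n)$. We identify a copula with its probability measure. A \emph{monotone} function is a non-decreasing right-continuous function on $(0,1)$. The letter $c$ denotes positive constants, which are absolute in this section. Put
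$$\bar s=\min(s,1-s),\qquad H(s,t)=C(s,t)-st,\qquad K(s,t)=\min(s,t)-st .$$
Then $H\le K$ and $|H(s,t)|\le\min(\bar s,\bar t)$. For square-integrable monotone $f$ and $g$, Hoeffding's identity reads
\begin{equation}\label{eq:hoeffding}
\Cov(f(U),g(V))=\iint H\,df\,dg,\qquad \Var f(U)=\iint K\,df\,df .
\end{equation}

For $A\subseteq(0,1)$, let $\rho(C;A)$ be the supremum of $0$ and of $\rhop(f(U);g(V))$ over those $f,g$ whose Stieltjes measures $df,dg$ are concentrated on $A$. An \emph{optimal pair} for $(C,A)$ is such a pair with means $0$, variances $1$ and covariance $\rho(C;A)$. One exists if $A$ is finite and $\rho(C;A)>0$. Write $\rho(C)=\rho(C;(0,1))$. This equals $\rho$, because the correlation of $\one[U\ge s]$ and $\one[V\ge s]$ is at least $-s/(1-s)$, and so $\rho\geq0$.

Let $C_n$ be the copula that, for each observation with ranks $(i,j)$, spreads mass $1/n$ uniformly on $[\frac{i-1}n,\frac in)\times[\frac{j-1}n,\frac jn)$. For $1\le k\le n/2$ define
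$$A_{n,k}=\Big\{\frac kn,\frac{k+1}n,\dots,\frac{n-k}n\Big\},\qquad \hr_{n,k}=\rho(C_n;A_{n,k}).$$
Thus $\hr_{n,k}$ is the sample CMC after the $k$ smallest values of each variable are merged into one symbol, and likewise the $k$ largest. In particular $\hr_{n,1}=\hr_n$.

\begin{lemma}\label{lem:dyadic}
Let $C,C'$ be copulas and let $A\subseteq(0,1)$ be finite.
\begin{enumerate}
\item[(i)] If $0<\eta<1$ and $|C-C'|(s,t)\le\eta\max(\bar s,\bar t)$ on $A\times A$, then $|\rho(C;A)-\rho(C';A)|\le c\sqrt\eta$.
\item[(ii)] If $0<4a\le b\le1/4$, then
$$\rho(C;A)\le\max\big\{\rho(C;A\cap(0,b]),\ \rho(C;A\cap[a,1-a]),\ \rho(C;A\cap[1-b,1))\big\}+\frac c{\log(b/a)}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Take $f,g$ of variance one with jumps in $A$. For $j\ge1$ let
$$E_j=\{s:2^{-j-1}<\bar s\le2^{-j}\},\qquad \mu_j=2^{-j/2}df(E_j),\qquad \nu_j=2^{-j/2}dg(E_j).$$
We have $K\ge0$, and $K(s,t)\ge2^{-j-2}$ when $s,t\in E_j$ lie on the same side of $1/2$. Hence \eqref{eq:hoeffding} gives $\sum\mu_j^2\le8$ and $\sum\nu_j^2\le8$. By the Cauchy-Schwarz inequality,
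\begin{equation}\label{eq:schur}
\sum_{i,j}w_{|i-j|}\,\mu_i\nu_j\le16\sum_{d\ge0}w_d\qquad\text{for all }w_d\ge0 .
\end{equation}

(i) On $(A\cap E_i)\times(A\cap E_j)$ we have $|C-C'|\le2^{-(i+j)/2}w_{|i-j|}$, where $w_d=\min(2^{1-d/2},\eta2^{d/2})$. Since $\sum w_d\le c\sqrt\eta$, the covariances under $C$ and $C'$ differ by at most $c\sqrt\eta$.

(ii) There are $L\ge\lfloor\log_2(b/a)\rfloor$ integers $\ell$ with $a\le2^{-\ell}\le b$. Each splits $(0,1)$ into two outer pieces $(0,2^{-\ell}]$, $[1-2^{-\ell},1)$ and a middle piece. Restricting $df$ to the pieces writes $f$ as a sum of three monotone functions, whose variances add up to at most $1$ because $K\ge0$. Do the same for $g$. By Cauchy-Schwarz, the three covariances between corresponding parts add up to at most the maximum in the statement.

The covariances between an outer part and a middle part add up to at most the sum of $2^{-|i-j|/2}\mu_i\nu_j$ over $\min(i,j)<\ell\le\max(i,j)$. A pair $(i,j)$ is counted for at most $|i-j|$ values of $\ell$, so by \eqref{eq:schur} the sum of these terms over all $\ell$ is at most $c$. Between opposite outer pieces $H\le K=\bar s\,\bar t$, so these contribute at most $\sum_{i,j\ge\ell}2^{-(i+j)/2}\mu_i\nu_j\le c2^{-\ell}$. Hence for some $\ell$ all cross terms together are at most $c/L$.
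\end{proof}

\subsection{Pooling the extreme ranks}

\begin{theorem}\label{thm:universal}
For every copula, $1\le k\le n/2$ and $0<\epsilon<1$,
$$\Pr(\hr_{n,k}>\rho+\epsilon)\le\frac c{\epsilon^8k}.$$
If $k\to\infty$ and $k/n\to0$, then $\hr_{n,k}\to\rho$ in probability.
\end{theorem}

We use an elementary weighted bound for the empirical copula. Sharper results of this type are known under regularity conditions \cite{EHL}.

\begin{lemma}\label{lem:sample}
For every copula, $1\le k\le n/2$ and $0<\eta<1$, the following hold with probability at least $1-c/(\eta^4k)$.
\begin{enumerate}
\item[(i)] $|C_n-C|(s,t)\le\eta\max(\bar s,\bar t)$ for all $s,t\in A_{n,k}$.
\item[(ii)] The order statistics satisfy $U_{(i)}\le2i/n$ for all $i\ge k$, and so do those of $V$, $1-U$ and $1-V$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Lemmas~\ref{lem:dyadic}(i) and~\ref{lem:sample}(i) show that $|\hr_{n,k}-\rho(C;A_{n,k})|\le\epsilon$ with probability at least $1-c/(\epsilon^8k)$. Clearly $\rho(C;A_{n,k})\le\rho$. Step functions are $L^2$-dense among square-integrable monotone functions. If $k/n\to0$, moving the jumps of a fixed step function to the nearest points of $A_{n,k}$ changes it by $o(1)$ in $L^2$. Hence $\rho(C;A_{n,k})\to\rho$.
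\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\hat C$ be the empirical distribution function of the points $(U_i,V_i)$. Put $N=\lceil36/\eta\rceil$ and $\eta'=6/N$. For each $u=2^{-j}\in[k/n,1]$ and all $s,t\in\{0,u/N,\dots,u\}$, consider the sets $[0,s]\times[0,t]$, $[0,s]\times[0,1]$ and $[0,1]\times[0,t]$. Each has probability at most $u$. By Chebyshev's inequality, its empirical frequency is off by more than $u/N$ with probability at most $N^2/(nu)$. These probabilities add up to at most $cN^4/k$.

Outside this event, monotonicity and the Lipschitz property of $C$ give, for all $s,t$,
$$|\hat C-C|(s,t)\le\eta'\max(s,t,k/n),\qquad|\hat C(s,1)-s|\le\eta'\max(s,k/n),$$
and the same for the second marginal. Taking $s=U_{(i)}$ with $i\ge k$, we get $U_{(i)}\le2i/n$ and $|U_{(i)}-i/n|\le2\eta'i/n$. Since $C_n(i/n,j/n)=\hat C(U_{(i)},V_{(j)})$, it follows that $|C_n-C|(s,t)\le6\eta'\max(s,t)\le\eta\max(s,t)$ on $A_{n,k}^2$. Now apply this also to $(1-U,V)$, $(U,1-V)$ and $(1-U,1-V)$. A reflection changes $C_n-C$ only by a sign and a reflection of its arguments.
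\end{proof}

\subsection{The estimator without pooling}

Let $S_{n,q}$ be the larger of $\rho(C_n;\{\frac1n,\dots,\frac qn\})$ and $\rho(C_n;\{\frac{n-q}n,\dots,\frac{n-1}n\})$. For $k\ge4$ and $n\ge4k^2$, Lemma~\ref{lem:dyadic}(ii) gives
$$\max(\hr_{n,\lfloor\sqrt n\rfloor},S_{n,k^2})\le\hr_n\le\max(\hr_{n,k},S_{n,k^2})+c/\log k .$$
Therefore Theorem~\ref{thm:universal} implies, for every copula and every $\epsilon>0$,
\begin{equation}\label{eq:split}
\lim_{k\to\infty}\limsup_{n\to\infty}\Pr\big(|\hr_n-\max(\rho,S_{n,k^2})|>\epsilon\big)=0 .
\end{equation}

\begin{theorem}\label{thm:iff}
$\hr_n\to\rho$ in probability if and only if $\rho=1$ or $C$ is tail independent.
\end{theorem}

\begin{proof}
If $\rho=1$, use \eqref{eq:split}. Suppose $C$ is tail independent, and fix $q$. For any fixed $j\ge q$, Lemma~\ref{lem:sample}(ii) gives $U_{(q)},V_{(q)}\le2j/n$ with probability at least $1-c/j$. The expected number of observations in $[0,2j/n]^2$ tends to zero. As $j$ is arbitrary,
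\begin{equation}\label{eq:empty}
\Pr\big(C_n(q/n,q/n)=0\big)\to1 ,
\end{equation}
and the same holds at the upper corner. On these events $S_{n,q}=0$ by \eqref{eq:hoeffding}, so \eqref{eq:split} gives consistency.

Conversely, suppose $C$ is not tail independent. After a reflection, $C(u,u)\ge\lambda u$ for some $\lambda>0$ along a sequence $u\to0$. Take $n=\lfloor1/u\rfloor$. With probability at least $n\lambda u(1-2u)^{n-1}\to\lambda e^{-2}$, one observation lies in $[0,u]^2$ and all others lie in $(u,1]^2$. Then $\hr_n=1$, so consistency forces $\rho=1$.
\end{proof}

The \emph{lower tail copula} of $(U,V)$ is
$$\Lambda_0(s,t)=\lim_{u\to0}C(us,ut)/u\qquad(s,t\ge0),$$
if the limit exists. The convergence is then locally uniform, since the functions are $1$-Lipschitz in each argument. The \emph{upper tail copula} $\Lambda_1$ is the lower tail copula of $(1-U,1-V)$. The pairs $(1-U,V)$ and $(U,1-V)$ give the other two corners. Tail independence means $\Lambda_0=\Lambda_1=0$.

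Suppose that all four exist. Put $\xi_n(u)=nu$ for $u\le1/2$ and $\xi_n(u)=n(u-1)$ otherwise. Regard the points $(\xi_n(U_i),\xi_n(V_i))$ as a point process on $(\mathbb R\cup\{\infty\})^2\setminus\{(\infty,\infty)\}$, where $\mathbb R\cup\{\infty\}$ is the one-point compactification. Its mean measure converges vaguely. The limit has Lebesgue marginals on $\mathbb R$, and its mass on the rectangle between $(0,0)$ and $(\pm s,\pm t)$ is the corresponding tail copula at $(s,t)$.

Take a Poisson process with this intensity. On each axis, label the finite coordinates outward from the origin, by $1,2,\dots$ on the positive side and $-1,-2,\dots$ on the negative side. Let $\cM$ be the set of label pairs of the points with both coordinates finite, and put
\begin{equation}\label{eq:R}
R=\max_{\sigma=\pm1}\ \sup_{a,b}\sum_{i,j\ge1:\ (\sigma i,\sigma j)\in\cM}a_ib_j ,
\end{equation}
where $a,b$ range over non-negative non-increasing sequences of unit $\ell^2$ norm.

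\begin{theorem}\label{thm:poisson}
If $C$ has tail copulas at all four corners, then $\hr_n$ converges in law to $\max(\rho,R)$.
\end{theorem}

\begin{proof}
The point processes converge in law to the Poisson process \cite[Prop.~3.21]{Resnick}. Its finite coordinates on each axis are almost surely distinct and non-zero. Hence the set of label pairs with $|i|,|j|\le q$ converges in law. Let $R_q$ be \eqref{eq:R} restricted to sequences vanishing after index $q$. Then $R_q\uparrow R$.

Up to a constant and a scale factor, a monotone function with jumps in $\{1/n,\dots,q/n\}$ equals $-a_i$ at rank $i$ for such a sequence $a$. The sample correlation of two such functions is $\sum a_ib_j+O(q/n)$, the sum being over the rank pairs $(i,j)$ in the sample. The upper corner is similar. Thus $S_{n,q}\to R_q$ in law, and \eqref{eq:split} completes the proof.
\end{proof}

The total order matters in Theorem~\ref{thm:iff}. For the generalized CMC of \cite{EG}, even independence does not ensure consistency.

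\begin{example}
Let $X$ and $Y$ be independent and uniform on $\{x\in\mathbb R_+^2:x_1+x_2\le1\}$ with the product order, so that $\rho_r(X;Y)=0$. Along the hypotenuse there are $q=\lfloor\sqrt n\rfloor$ non-overlapping upward closed triangles of probability $q^{-2}$. Each occupied one contains a maximal sample point. So with probability at least $1/4$, the $X$-sample has at least $q/2$ maximal points, and likewise the $Y$-sample. Given their sizes, the two sets of indices are independent and uniform, so they meet with probability bounded away from zero. The indicator of a common index shows that the sample CMC is then $1$.
\end{example}

\section{Rate of estimation of CMC}

Let $\cO$ be the set of optimal pairs for $(C,(0,1))$, and define
$$\psi_{f,g}(u,v)=f(u)g(v)-\frac\rho2\big(f(u)^2+g(v)^2\big).$$
Let $\mathbb W$ be the centered Gaussian process with $\E[\mathbb W(h)\mathbb W(h')]=\Cov(h(U,V),h'(U,V))$.

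\begin{theorem}\label{thm:rootn}
Suppose $C$ is tail independent and $\rho>0$. Then $\cO$ is non-empty, its members have finite moments of all orders, and
\begin{equation}\label{eq:clt}
\sqrt n\,(\hr_n-\rho)\ \longrightarrow\ \max_{(f,g)\in\cO}\mathbb W(\psi_{f,g})\qquad\text{in law.}
\end{equation}
The distance from any optimal pair of the sample to $\cO$, in mean square over the observations, tends to zero in probability. If $\cO$ consists of a single pair $(f,g)$, the limit is $N(0,\E\psi_{f,g}^2)$.
\end{theorem}

\begin{example}
The Gaussian copula with parameter $\rho\in(0,1)$ is tail independent. By the Hermite expansion, its CMC is $\rho$ and its only optimal pair has $f=g$ equal to the normal quantile function. Thus $\sqrt n(\hr_n-\rho)\to N(0,(1-\rho^2)^2)$. This is the efficiency bound of the Gaussian copula model with unknown marginals \cite{KW}, although $\hr_n$ makes no use of that model.
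\end{example}

We prove Theorem~\ref{thm:rootn} together with its counterpart under tail dependence. Call $\Gamma(s,t)$ an \emph{envelope} if it is homogeneous of degree one, $0\le\Gamma(s,t)\le\min(s,t)$, and $t\mapsto\Gamma(1,t)$ is concave. Tail copulas are envelopes \cite[Sec.~6.1]{dHF}. Taking $\pi$ to be minus the second derivative of $\Gamma(1,\cdot)$, a measure on $(0,\infty)$, we have
\begin{equation}\label{eq:spectral}
\Gamma(s,t)=\int\min(rs,t)\,\pi(dr)=\int r\min(s,t/r)\,\pi(dr).
\end{equation}
For $0<\theta<1$ define
\begin{equation}\label{eq:mellin}
m_\Gamma(\theta)=\theta(1-\theta)\int_0^\infty\Gamma(1,t)\,t^{\theta-2}dt=\int r^\theta\pi(dr),\qquad\kappa_\Gamma(\theta)=\sqrt{m_\Gamma(\theta)\,m_\Gamma(1-\theta)} .
\end{equation}
By H\"older's inequality $\kappa_\Gamma$ is log-convex or identically zero. It is symmetric about $1/2$, and hence non-increasing on $(0,1/2]$. When $\Lambda_0$ and $\Lambda_1$ exist, put $\kappa=\max(\kappa_{\Lambda_0},\kappa_{\Lambda_1})$ and
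$$\theta^*=\inf\{\theta\in(0,\tfrac12):\kappa(\theta)<\rho\},\qquad\alpha=\min(\tfrac12,\,1-2\theta^*),$$
with $\theta^*=1/2$ if the set is empty. Under the assumptions of Theorem~\ref{thm:rootn} we have $\theta^*=0$. Finally, let
$$\cN_\epsilon(C)=\{(1-\epsilon)C+\epsilon D:\ D\text{ a copula}\}.$$

\begin{theorem}\label{thm:rate}
Suppose that $\rho>0$, that $\Lambda_0$ and $\Lambda_1$ exist, and that $\theta^*<1/2$. Let $k\to\infty$ with $k=n^{o(1)}$. Then $\cO$ is non-empty, and for every $\beta<\alpha$ there is $\epsilon>0$ such that
$$\sup_{C'\in\cN_\epsilon(C)}\Pr_{C'}\big(|\hr_{n,k}-\rho(C')|>n^{-\beta}\big)\to0 .$$
If $\theta^*<1/4$, then \eqref{eq:clt} holds under $C$ with $\hr_{n,k}$ in place of $\hr_n$.
\end{theorem}

The proof rests on two lemmas, which are proved afterwards. The first is deterministic.

\begin{lemma}\label{lem:growth}
Let $\Gamma$ be an envelope, $0<\theta<1/2$, and $u_0,\rho_0\in(0,1)$ with $\kappa_\Gamma(\theta)<(1-u_0)\rho_0$. There is $B=B(\Gamma,\theta,u_0,\rho_0)$ with the following property. Let $C$ be any copula and let $A$ be finite or equal to $(0,1)$. Suppose that $\rho(C;A)\ge\rho_0$ and that $C(s,t)\le\Gamma(s,t)$ for all $s,t\in A\cap(0,u_0]$. Then every optimal pair for $(C,A)$ satisfies
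$$f(u),\,g(u)\ge-Bu^{-\theta}\qquad(0<u<1).$$
\end{lemma}

For $B\ge1$, let $\cF(\theta,B)$ be the class of monotone $f$ with $|f(u)|\le B\bar u^{-\theta}$. By Helly's selection theorem and dominated convergence, it is compact in $L^p$ whenever $p\theta<1$. Let $\cH(\theta,B)$ consist of the functions $f(u)g(v)$, $f(u)g(u)$ and $f(v)g(v)$ with $f,g\in\cF(\theta,B)$. Note that $g=1$ is allowed. We write $P$ and $P_n$ for the population and sample averages. For $\delta<1/2$, let $f^\delta$ be $f$ with its argument clipped to $[\delta,1-\delta]$. Clipping preserves $\cF(\theta,B)$.

\begin{lemma}\label{lem:process}
Let $0<\theta<1/2$ and $\theta\ne1/4$. For every copula,
$$\E\sup_{h\in\cH(\theta,B)}|(P_n-P)h|\le c(\theta,B)\,n^{-\min(1/2,\,1-2\theta)} .$$
If $\theta<1/4$, then $\cH(\theta,B)$ is a Donsker class.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:rootn} and~\ref{thm:rate}]
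Fix $\theta\in(\theta^*,1/2)$ with $\theta\neq1/4$, and fix $\rho_0$ with $\kappa(\theta)<\rho_0<\rho$. For $i=0,1$ consider the envelopes
$$\Gamma_i(s,t)=\min\{s,\ t,\ \Lambda_i(s,t)+3\epsilon(s+t)\}.$$
By dominated convergence in \eqref{eq:mellin}, we can fix $\epsilon>0$ with $\kappa_{\Gamma_i}(\theta)<\rho_0<\rho-2\epsilon$. Then fix $u_0$ so small that $\kappa_{\Gamma_i}(\theta)<(1-u_0)\rho_0$, that $C\le\Lambda_0+\epsilon(s+t)$ on $(0,u_0]^2$, and that the same holds at the upper corner.

Let the sample be drawn from $C'\in\cN_\epsilon(C)$, and use $\rho'=\rho(C')$ in the definition of $\psi$. For Theorem~\ref{thm:rootn} take $C'=C$ and $k=1$. We have
\begin{equation}\label{eq:nbhd}
\rho'\ge\rho-2\epsilon>\rho_0,\qquad C'\le\Lambda_0+2\epsilon(s+t)\ \text{ on }(0,u_0]^2,
\end{equation}
and similarly at the upper corner. All estimates below are uniform in $C'$.

\emph{Step 1: the optimal pairs of the population.} Apply Lemma~\ref{lem:growth} to $C'$ and to its reflection, which replaces $f(u)$ by $-f(1-u)$. We obtain $B\geq1$ such that
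\begin{equation}\label{eq:twosided}
-Bu^{-\theta}\le f(u),\,g(u)\le B(1-u)^{-\theta}
\end{equation}
for every optimal pair for $(C',(0,1))$. The same bound holds for optimal pairs for $(C',A_{N,1})$ when $N$ is large, since $\rho(C';A_{N,1})\to\rho'$. A subsequence of the latter converges in $L^2$, and the limit is an optimal pair for $(C',(0,1))$. This proves existence. It also proves the claim on moments, since $\theta$ can be arbitrarily small when $\theta^*=0$.

Now fix $\gamma>0$. Choose an integer $j$ such that Lemma~\ref{lem:sample}, with $(j,\epsilon)$ in place of $(k,\eta)$, holds on an event $\Omega_n$ of probability at least $1-\gamma$. Put
$$\cF=\cF(\theta,2jB),\qquad\Delta_n=\sup_{h\in\cH(\theta,2jB)}|(P_n-P)h| .$$
By Lemma~\ref{lem:process}, $\Delta_n\to0$ in probability.

\emph{Step 2: the lower bound.} Let $(f,g)$ be optimal for $(C',(0,1))$, and let $\delta=2\max(k,\lceil\log n\rceil)/n$. By Lemma~\ref{lem:sample}(ii), with probability tending to one $f^\delta$ and $g^\delta$ are constant on the $k$ smallest and on the $k$ largest observations. Their sample correlation is then at most $\hr_{n,k}$.

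Clipping changes $(f(U),g(V))$ only on an event of probability at most $4\delta$. The integral of $\bar U^{-2\theta}+\bar V^{-2\theta}$ over any such event is $O(\delta^{1-2\theta})$. So clipping changes each of $Pf,Pg,Pf^2,Pg^2,P(fg)$ by $O(\delta^{1-2\theta})$. The correlation is a smooth function of these five moments near $(0,0,1,1,\rho')$, where its gradient is $(0,0,-\rho'/2,-\rho'/2,1)$. Hence, with probability tending to one and simultaneously for all optimal pairs,
\begin{equation}\label{eq:low}
\hr_{n,k}-\rho'\ge(P_n-P)\psi_{f^\delta,g^\delta}-O(\delta^{1-2\theta}+\Delta_n^2).
\end{equation}
In particular $\hr_{n,k}\ge\rho_0$ with probability tending to one.

\emph{Step 3: the optimal pairs of the sample.} We claim that on $\Omega_n$, apart from an event of probability $o(1)$,
\begin{equation}\label{eq:sampleenv}
C_n(s,t)\le\Gamma_0(s,t)\qquad\text{for }s,t\in A_{n,k}\cap(0,u_0],
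\end{equation}
and similarly at the upper corner. If $k\to\infty$, this follows from \eqref{eq:nbhd} and Lemma~\ref{lem:sample}(i) as soon as $k\ge j$. If $k=1$ and $C$ is tail independent, the same argument covers $\min(s,t)\ge j/n$. So let $\min(s,t)<j/n$, and put $q=\lceil j/\epsilon\rceil$. If $\max(s,t)\le q/n$, then $C_n(s,t)=0$ on the event in \eqref{eq:empty}. Otherwise $\min(s,t)\le\epsilon\max(s,t)$, so $\Gamma_0(s,t)=\min(s,t)$ and there is nothing to prove.

Lemma~\ref{lem:growth} therefore applies to $(C_n,A_{n,k})$, and every optimal pair $(\hat f,\hat g)$ satisfies \eqref{eq:twosided}. The value of $\hat f$ at rank $i$ thus lies between $-B(i/n)^{-\theta}$ and $B((n-i+1)/n)^{-\theta}$. On $\Omega_n$ we have $U_{(i)}\le2ji/n$ and $1-U_{(i)}\le2j(n-i+1)/n$ for all $i$. Take a monotone function having these values at the points $U_{(i)}$, and truncate it between the increasing functions $-2jBu^{-\theta}$ and $2jB(1-u)^{-\theta}$. The truncation does not change its values at the data. We obtain $\tilde f\in\cF$, and similarly $\tilde g\in\cF$, with
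$$P_n\tilde f=P_n\tilde g=0,\qquad P_n\tilde f^2=P_n\tilde g^2=1,\qquad P_n(\tilde f\tilde g)=\hr_{n,k}.$$
Let $d(f,g)=\frac{\rho'}2(\Var f+\Var g)-\Cov(f,g)$, computed under $C'$. By the definition of $\rho'$, it is non-negative on $\cF^2$. Since $|P\tilde f|,|P\tilde g|\le\Delta_n$,
\begin{equation}\label{eq:up}
\hr_{n,k}-\rho'=P_n\psi_{\tilde f,\tilde g}=(P_n-P)\psi_{\tilde f,\tilde g}-d(\tilde f,\tilde g)+O(\Delta_n^2).
\end{equation}

\emph{Step 4: the rate.} By \eqref{eq:low} and \eqref{eq:up}, with probability at least $1-\gamma-o(1)$,
$$|\hr_{n,k}-\rho'|=O(\Delta_n+\delta^{1-2\theta}).$$
Given $\beta<\alpha$, choose $\theta$ at the outset with $1-2\theta>\beta$. We have $\delta=n^{-1+o(1)}$, and $\epsilon$ does not depend on $\gamma$. So Lemma~\ref{lem:process} gives the rate in Theorem~\ref{thm:rate}.

\emph{Step 5: the limit law.} Now let $C'=C$ and $\theta^*<\theta<1/4$, and put $\mathbb W_n=\sqrt n(P_n-P)$. The remainders in \eqref{eq:low} and \eqref{eq:up} are $o_P(n^{-1/2})$. The set $\cF^2$ is compact in $L^4\times L^4$, and $\cO$ is its closed subset on which the means are $0$, the variances are $1$ and $d=0$. On $\Omega_n$, by \eqref{eq:up} and Step~4, the pair $(\tilde f,\tilde g)$ satisfies these equations up to $o_P(1)$. By compactness its $L^4$ distance to $\cO$ is $o_P(1)$. Since $P_n(\tilde f-f)^2\le P(\tilde f-f)^2+4\Delta_n$, the same holds in mean square over the observations.

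The map $(f,g)\mapsto\psi_{f,g}$ is uniformly continuous from $\cF^2$ to $L^2(P)$, and $f^\delta\to f$ in $L^4$ uniformly on $\cF$. By Lemma~\ref{lem:process}, $\mathbb W_n$ is asymptotically equicontinuous. So \eqref{eq:low} and \eqref{eq:up} give
$$\sqrt n(\hr_{n,k}-\rho)=\sup_{(f,g)\in\cO}\mathbb W_n(\psi_{f,g})+o_P(1)\qquad\text{on }\Omega_n .$$
The supremum converges in law to the right side of \eqref{eq:clt}, and $\gamma$ was arbitrary. Finally $\E\psi_{f,g}=0$ on $\cO$, which gives the variance in the case of a single pair.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $(f,g)$ be optimal, and define
\begin{equation}\label{eq:F}
F(s)=\Cov(f(U),\one[U\ge s])=-\int_0^sf=\int K(s,t)\,df(t).
\end{equation}
Define $G$ from $g$ in the same way. The function $F$ is concave, vanishes at $0$ and $1$, and is positive in between. It is affine on every open interval that misses the support of $df$. By Cauchy-Schwarz, $F(s)\le\sqrt s$.

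For $s\in A$ we may add a small positive multiple of $\one[u\ge s]$ to $f$. Differentiating the correlation gives
\begin{equation}\label{eq:kkt}
\int H(s,t)\,dg(t)\le\rho(C;A)\,F(s)\qquad(s\in A).
\end{equation}
We may also multiply $df$ on a compact subinterval of $(0,1)$ by any factor close to $1$. Hence the two sides of \eqref{eq:kkt} have the same integral against $df$ on each such interval. The left side is $\Cov(\one[U\ge s],g(V))$, so both sides are continuous in $s$. Therefore equality holds in \eqref{eq:kkt} on the support of $df$.

Let $s\le u_0$ be in this support, and let $\pi$ represent $\Gamma$ as in \eqref{eq:spectral}. For $t\in A$ with $t\le u_0$,
$$H(s,t)\le\Gamma(s,t)\le\frac1{1-u_0}\int K(\min(rs,u_0),t)\,\pi(dr),$$
because $K(y,t)\ge(1-u_0)\min(y,t)$ for $y,t\le u_0$. For $t>u_0$ we have $H(s,t)\le s(1-t)=sK(u_0,t)/u_0$. Integrating against $dg$ and using $G\le1$, we get
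\begin{equation}\label{eq:recursion}
\rho_0F(s)\le\frac1{1-u_0}\int G(\min(rs,u_0))\,\pi(dr)+\frac s{u_0}.
\end{equation}
For $s>u_0$ this inequality is trivial.

Write $\rho_1=(1-u_0)\rho_0$. Suppose that $G(t)\le at^{1-\theta}+b\sqrt t$ on $[0,1]$, with $a,b\geq0$. Then \eqref{eq:recursion} gives
\begin{equation}\label{eq:iterate}
F(s)\le\Big(\frac{m_\Gamma(1-\theta)}{\rho_1}\,a+\frac1{u_0\rho_0}\Big)s^{1-\theta}+\frac{m_\Gamma(1/2)}{\rho_1}\,b\sqrt s
\end{equation}
on the support of $df$ and at $s=0,1$. The right side is concave and $F$ is affine in the gaps, so \eqref{eq:iterate} holds on all of $[0,1]$. By the second form of \eqref{eq:spectral}, the same implication holds with $F$ and $G$ exchanged and $m_\Gamma(\theta)$ in place of $m_\Gamma(1-\theta)$.

Start from $(a,b)=(0,1)$ and apply the two implications alternately. Two steps multiply $a$ by $(\kappa_\Gamma(\theta)/\rho_1)^2<1$ and add a constant. They multiply $b$ by $(\kappa_\Gamma(1/2)/\rho_1)^2<1$. Thus $a$ stays bounded and $b\to0$, so that $F(s),G(s)\le Bs^{1-\theta}$. Since $f$ is non-decreasing, $f(u)\ge-F(u)/u\ge-Bu^{-\theta}$, and the same holds for $g$.
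\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:process}]
It suffices to treat the products $f(u)g(v)$, since the others correspond to the copula with $U=V$. Let $e_s(u)=\one[u\ge s]$ for $s>1/2$ and $e_s(u)=-\one[u<s]$ for $s\le1/2$. Then
$$f=f(1/2)+\sum_{j\ge1}\int_{E_j}e_s\,df(s),\qquad df(E_j)\le cB2^{\theta j}.$$
Regard the constant $f(1/2)$ as the term $j=0$. For $s\in E_i$ and $t\in E_j$, the product $e_s(u)e_t(v)$ is, up to sign, the indicator of a rectangle. All these rectangles lie in a fixed set of probability at most $p=2^{1-\max(i,j)}$. Rectangles form a VC class, so the expected supremum of $|P_n-P|$ over them is at most $c\sqrt{p/n}$ \cite[Thms.~2.6.7 and 2.14.1]{VW}. It is also at most $2p$. Summing over $i$ and $j$,
\begin{equation}\label{eq:sum}
\E\sup_{f,g}|(P_n-P)(fg)|\le c(\theta,B)\sum_{j\ge0}2^{2\theta j}\min\big(2^{-j/2}n^{-1/2},\,2^{-j}\big),
\end{equation}
which gives the stated bound.

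Let $\theta<1/4$ and $\delta=2^{-J}$. The products $f^\delta g^\delta$ of uniformly bounded monotone functions form a Donsker class \cite[Thm.~2.7.5 and Ex.~2.10.8]{VW}. The difference $fg-f^\delta g^\delta$ involves only the terms $j\ge J$ of \eqref{eq:sum}. Hence
$$\sqrt n\,\E\sup_{f,g}|(P_n-P)(fg-f^\delta g^\delta)|\le c(\theta,B)\,2^{-J(1/2-2\theta)}\qquad\text{for all }n .$$
The $L^2$ norm of the difference also tends to zero uniformly as $J\to\infty$. So total boundedness and asymptotic equicontinuity pass from the clipped classes to the whole class.
\end{proof}

\section{CMC, Tail dependence and Lower bounds}

We now show that the exponent $\alpha$ reflects the difficulty of the problem itself. A copula is \emph{stochastically increasing} if $C(s,t)$ is concave in each argument. This says that the conditional law of each variable increases with the value of the other. All extreme value copulas have this property \cite{Guillem}.

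\begin{theorem}\label{thm:lower}
Suppose that $\rho>0$ and that $\Lambda_0$ and $\Lambda_1$ exist. Let $0<\epsilon<1$, and let $T_n$ be any estimators, which may use the marginal distributions.
\begin{enumerate}
\item[(i)] Suppose $\theta^*\le1/4$, or suppose $1/4<\theta^*<1/2$ and $C$ is stochastically increasing. Then for every $\beta>\alpha$,
$$\liminf_{n\to\infty}\sup_{C'\in\cN_\epsilon(C)}\Pr_{C'}\big(|T_n-\rho(C')|>n^{-\beta}\big)\ge\frac12 .$$
\item[(ii)] If $\theta^*=1/2$, then for every $n$,
$$\sup_{C'\in\cN_\epsilon(C)}\Pr_{C'}\big(|T_n-\rho(C')|\ge\epsilon\rho/2\big)\ge\frac12 .$$
\end{enumerate}
\end{theorem}

We need a lower bound on CMC in terms of the tail, and a converse to Lemma~\ref{lem:growth}.

\begin{lemma}\label{lem:tail}
If a copula $C$ has lower tail copula $\Lambda$, then $\rho(C)\ge m_\Lambda(1/2)$.
\end{lemma}

\begin{lemma}\label{lem:converse}
Let $C$ be stochastically increasing with lower tail copula $\Lambda$. Let $0<\theta<1/2$ and $\kappa_\Lambda(\theta)>\rho>0$. For every $(f,g)\in\cO$ there is $c>0$ such that the functions in \eqref{eq:F} satisfy $F(s),G(s)\ge cs^{1-\theta}$ for all small $s$.
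\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point argument. If the laws of the sample under two copulas are within total variation distance $\tau$, then under one of them $T_n$ errs by at least half the difference of their CMCs with probability at least $(1-\tau)/2$. Our two copulas are
$$C^-=(1-\epsilon)C+\epsilon\Pi,\qquad C^+=(1-\epsilon)C+\epsilon D$$
for a suitable $D$. By \eqref{eq:hoeffding}, $\rho(C^-)=(1-\epsilon)\rho$.

(i) By Theorem~\ref{thm:rate} there is a pair $(f,g)\in\cO$. Let $D=(1-\eta)\Pi+\eta M_\delta$. Under $M_\delta$ the two variables are conditionally independent given $\one[U>\delta]=\one[V>\delta]$, so the covariance of $f(U)$ and $g(V)$ is $F(\delta)G(\delta)/(\delta(1-\delta))$. Hence
\begin{equation}\label{eq:gain}
\rho(C^+)-\rho(C^-)\ge\epsilon\eta\,F(\delta)G(\delta)/\delta .
\end{equation}

If $\theta^*\le1/4$, take $\delta=1/2$ and $\eta=n^{-\beta'}$ with $1/2<\beta'<\beta$. The signed measure $C^+-C^-$ has density $\pm\epsilon\eta$, and $C^-\ge\epsilon\Pi$ as measures. So the $\chi^2$-divergence of $C^+$ from $C^-$ is at most $\epsilon\eta^2=o(1/n)$, and $\tau\to0$. The difference \eqref{eq:gain} is at least $cn^{-\beta'}$.

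If $1/4<\theta^*<1/2$, choose $\theta\in(0,\theta^*)$ and $\gamma>0$ with $\beta'=(1+\gamma)(1-2\theta)<\beta$. The convex function $\kappa$ equals $\rho$ at $\theta^*$ and is smaller just to the right, so $\kappa(\theta)>\rho$. After a reflection we may assume $\kappa_{\Lambda_0}(\theta)>\rho$. Take $\eta=1$ and $\delta=n^{-1-\gamma}$. Then $\tau\le2n\delta\to0$. By Lemma~\ref{lem:converse}, the difference \eqref{eq:gain} is at least $c\delta^{1-2\theta}=cn^{-\beta'}$.

(ii) Here $\kappa(1/2)\ge\rho$ by continuity, say $m_{\Lambda_0}(1/2)\ge\rho$. For $\delta<1/2$, the restriction of $C$ to $[0,\delta]^2$ has some mass $w\le\delta$ and marginals $\mu,\nu$. Let $D$ be this restriction plus $(\mathrm{Leb}-\mu)\otimes(\mathrm{Leb}-\nu)/(1-w)$. Then $D$ is a copula whose density on $(\delta,1]^2$ is at least $1$, so $\tau\le2n\delta$. Also $0\le(D-C)(s,t)\le2st$ on $[0,\delta]^2$, so $C^+$ has lower tail copula $\Lambda_0$. By Lemma~\ref{lem:tail}, $\rho(C^+)-\rho(C^-)\ge\epsilon\rho$. Now let $\delta\to0$.
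\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Take $df=dg=s^{-3/2}ds$ on $[u,Tu]$. By \eqref{eq:hoeffding}, as $u\to0$ the correlation tends to
$$\iint_{[1,T]^2}\Lambda(s,t)(st)^{-3/2}ds\,dt\ \Big/\iint_{[1,T]^2}\min(s,t)(st)^{-3/2}ds\,dt .$$
Substitute $t=sz$ and let $T\to\infty$. The numerator is $(4m_\Lambda(1/2)+o(1))\log T$, and the denominator is $(4+o(1))\log T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Restrict the measure representing $\Lambda$ to $[1/L,L]$ and multiply it by $1-\eta$. Call the result $\pi$, and let $\Gamma$ be its envelope. Choose $L$ large and $\eta>0$ small, so that $\kappa_\Gamma(\theta)>\rho$.

We claim that $H\ge\Gamma$ on $(0,u]^2$ for small $u$. In the sector $1/L\le t/s\le L$, the ratio $C/\Lambda$ tends to $1$ uniformly at the origin, and $\Gamma\le(1-\eta)\Lambda$. So $C\ge(1+\eta/2)\Gamma$ in the part of the sector inside $(0,u]^2$. This extends to all of $(0,u]^2$, because $C$ is non-decreasing, $\Gamma(s,t)=\Gamma(s,Ls)$ for $t>Ls$, and $\Gamma(s,t)=\Gamma(Lt,t)$ for $s>Lt$. The claim follows since $st\le u\min(s,t)\le u\,\Gamma(s,t)/\Gamma(1,1)$.

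Let $s\le u/L$. The function $t\mapsto\int K(rs,t)\pi(dr)$ is at most $H(s,t)$ on $(0,u]$. It is affine on $[u,1]$ and vanishes at $1$. Since $H(s,\cdot)$ is concave and vanishes at $1$, the inequality holds for all $t$. Integrate against $dg$ and use \eqref{eq:kkt}, and then argue symmetrically. We obtain
$$\rho F(s)\ge\int G(rs)\,\pi(dr),\qquad\rho G(s)\ge\int rF(s/r)\,\pi(dr)\qquad(s\le u/L).$$
Let $\varphi(s)=F(s)/s^{1-\theta}$. Let $Z$ and $Z'$ be independent, with laws proportional to $r^{1-\theta}\pi(dr)$ and $r^\theta\pi(dr)$. Composing the two inequalities gives
$$\varphi(s)\ge\frac{\kappa_\Gamma(\theta)^2}{\rho^2}\ \E\,\varphi(sZ/Z')\qquad(s\le u/L^2).$$
The factor in front exceeds $1$ and $\varphi>0$, so $\pi$ is not concentrated at one point. The law of $Z$ is that of $Z'$ tilted by the increasing function $r^{1-2\theta}$. Hence $\E\log(Z/Z')>0$.

Start at $s\le u/L^2$ and multiply repeatedly by independent copies of $Z/Z'$. This walk almost surely leaves $(0,u/L^2]$, and it does so at a point of $(u/L^2,u]$. Until then the values of $\varphi$ along it form a non-negative supermartingale. By optional stopping, $\varphi(s)\ge\min_{[u/L^2,\,u]}\varphi>0$. The argument for $G$ is the same.
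\end{proof}

\begin{example}\label{ex:clayton}
The Clayton copula $C(s,t)=st/(s+t-st)$ is stochastically increasing. It has $\Lambda_0=st/(s+t)$ and $\Lambda_1=0$, so that
$$\kappa(\theta)=\frac{\pi\theta(1-\theta)}{\sin\pi\theta}.$$
This function decreases from $1$ to $\pi/4$ on $(0,1/2]$. By Lemma~\ref{lem:tail}, $\rho(C)\ge\pi/4$, and in fact equality holds. To see this, put $x=\log\frac s{1-s}$ and $y=\log\frac t{1-t}$, and divide $K$ and $H$ by $\sqrt{s(1-s)t(1-t)}$. The first becomes $e^{-|x-y|/2}$, and the second is at most $1/(2\cosh\frac{x-y}2)$. The Fourier transforms of these kernels are $4/(1+4\xi^2)$ and $\pi/\cosh\pi\xi$, and $\cosh\pi\xi\ge1+4\xi^2$. Fourier inversion and Cauchy-Schwarz in \eqref{eq:hoeffding}, applied to step functions, give $\rho(C)\le\pi/4$. Thus $\theta^*=1/2$, and no estimator is uniformly consistent on any $\cN_\epsilon(C)$.

Now let $D$ consist of a scaled copy of $C$ on $[0,\frac12]^2$ and a scaled copy of $\Pi$ on $[\frac12,1]^2$, so that $\rho(D)=1$. All mixtures $(1-w)C+wD$ are stochastically increasing and have the same lower and upper tail copulas as $C$. Their CMC $\rho$ depends continuously on $w$, so it takes every value in $[\pi/4,1]$. If $\rho>\kappa(1/4)=3\sqrt2\,\pi/16\approx0.833$, the pooled estimator converges at rate $n^{-1/2}$. For smaller $\rho$ the optimal exponent is $1-2\theta^*$, where $\kappa(\theta^*)=\rho$, and it takes every value in $[0,1/2]$. The estimator without pooling is inconsistent for all these mixtures with $\rho<1$.
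\end{example}

\begin{thebibliography}{99}

\bibitem{Agmon} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{BBJ} R. C. Bradley, W. Bryc and S. Janson, ``On dominations between measures of dependence,'' \emph{J. Multivariate Anal.}, vol.~23, 1987.

\bibitem{BF} L. Breiman and J. H. Friedman, ``Estimating optimal transformations for multiple regression and correlation,'' \emph{J. Amer. Statist. Assoc.}, vol.~80, 1985.

\bibitem{Burman} P. Burman, ``Rates of convergence for the estimates of the optimal transformations of variables,'' \emph{Ann. Statist.}, vol.~19, 1991.

\bibitem{CB} S. Cao and P. J. Bickel, ``Correlations with tailored extremal properties,'' arXiv:2008.10177, 2020.

\bibitem{DRS} C. Dombry, M. Ribatet and S. Stoev, ``Probabilities of concurrent extremes,'' \emph{J. Amer. Statist. Assoc.}, vol.~113, 2018.

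\bibitem{EHL} J. H. J. Einmahl, L. de Haan and D. Li, ``Weighted approximations of tail copula processes with application to testing the bivariate extreme value condition,'' \emph{Ann. Statist.}, vol.~34, 2006.

\bibitem{EG} O. Etesami and A. Gohari, ``On the monotone measure of correlation,'' arXiv:1511.04191, 2015.

\bibitem{FBG} K. Fukumizu, F. R. Bach and A. Gretton, ``Statistical consistency of kernel canonical correlation analysis,'' \emph{J. Mach. Learn. Res.}, vol.~8, 2007.

\bibitem{Guillem} A. I. Garralda Guillem, ``Structure de d\'ependance des lois de valeurs extr\^emes bivari\'ees,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~330, 2000.

\bibitem{dHF} L. de Haan and A. Ferreira, \emph{Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem{KMS} G. Kimeldorf, J. H. May and A. R. Sampson, ``Concordant and discordant monotone correlations and their evaluation by nonlinear optimization,'' Tech. Rep. 80-20, University of Pittsburgh, 1980.

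\bibitem{KS} G. Kimeldorf and A. R. Sampson, ``Monotone dependence,'' \emph{Ann. Statist.}, vol.~6, 1978.

\bibitem{KW} C. A. J. Klaassen and J. A. Wellner, ``Efficient estimation in the bivariate normal copula model: normal margins are least favourable,'' \emph{Bernoulli}, vol.~3, 1997.

\bibitem{Peyre} R. Peyre, ``Tensorizing maximal correlations,'' arXiv:1004.1602, 2010.

\bibitem{Renyi} A. R\'enyi, ``On measures of dependence,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, 1959.

\bibitem{Resnick} S. I. Resnick, \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\bibitem{RG} Y. Ritov and Z. Gilula, ``Analysis of contingency tables by correspondence models subject to order constraints,'' \emph{J. Amer. Statist. Assoc.}, vol.~88, 1993.

\bibitem{Sethuraman} J. Sethuraman, ``The asymptotic distribution of the R\'enyi maximal correlation,'' \emph{Comm. Statist. Theory Methods}, vol.~19, 1990.

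\bibitem{Shapiro} A. Shapiro, ``Asymptotic analysis of stochastic programs,'' \emph{Ann. Oper. Res.}, vol.~30, 1991.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{YLT} F. W. Young, J. de Leeuw and Y. Takane, ``Regression with qualitative and quantitative variables: an alternating least squares method with optimal scaling features,'' \emph{Psychometrika}, vol.~41, 1976.

\end{thebibliography}

\end{document}
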